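# A Necessary and Sufficient Condition for Model-Robust Borrowing in Hybrid Control Studies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hybrid control study adds external control subjects to a randomized trial. Some methods for such studies are model-robust: they are asymptotically valid at every fixed distribution, yet they outperform the best trial-only analysis when the two control groups are similar in a specified way. We determine which kinds of similarity can be exploited in this manner, for bounded outcomes and with no parametric or smoothness restrictions. The answer involves a single quantity, the drift, which is a constant shift of the trial's control outcomes on the canonical scale. Consider any similarity assumption that leaves the trial's covariate distribution free. A model-robust test can exceed the trial-only power envelope throughout the assumption if and only if an unknown drift away from the assumption is root-$n$ estimable, up to a countable ambiguity. We also find a sharp threshold for selective borrowing. If exchangeability fails only on intervals of unknown location, the $j$th having prevalence at most $cj^{-\nu}$, then power can be gained throughout the class if and only if $\nu>2$. For $\nu\le2$, every method with the oracle property has a type I error rate that approaches one along a subsequence at some fixed distribution, even when 99% of the population is exchangeable.

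## 1 Introduction

External controls can reduce the number of patients needed in a randomized controlled trial (RCT), but they may differ from the internal controls in ways that covariates do not explain. Existing methods discount the external data [8], assume conditional exchangeability [13], model the discrepancy [16], or bound it [10]. If the discrepancy is unrestricted and the type I error rate must be controlled uniformly, borrowing cannot improve on a most powerful trial-only test [11].

Another line of work asks for validity at each fixed distribution, and seeks a gain when exchangeability holds in part. Zhang, Han and Zhang [22] prove this kind of model-robustness for g-computation with variable selection (GC-VS), which looks for null source-by-covariate interactions in a working model. Selective borrowing [7, 21] looks instead for a subpopulation in which exchangeability holds. Zhang et al. observe that the two approaches target different forms of partial exchangeability, and they regard the nonparametric version of the second as comparable in robustness to the first. They also ask whether the requirement of exactly null interactions can be weakened.

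These observations raise a general question: which forms of partial exchangeability can be exploited by any model-robust method? Such a gain is an instance of superefficiency. In parametric models, superefficiency is confined to null sets [1, 12], and for asymptotically normal estimators of one parameter it is confined to countable sets [19]. These results do not answer the question, because similarity assumptions typically describe null sets, often in infinite-dimensional spaces.

In this article, we give a necessary and sufficient condition in the nonparametric model. An assumption that leaves the trial's covariate distribution free can be exploited exactly when it allows root-$n$ estimation of a constant drift, up to a countable ambiguity. The estimator may be biased and non-normal. Conversely, an arbitrarily small gain in power can be converted into such an estimator. A companion result, which covers arbitrary assumptions and a prescribed effect size, yields a sharp threshold for selective borrowing. It also shows that, with a continuous covariate, oracle selective borrowing cannot have the robustness of GC-VS.

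Section 2 presents the general theory and relates it to earlier work. Section 3 treats selective borrowing, and Section 4 discusses the scope of the results. Proofs are in the appendices.

## 2 Methodology

### 2.1 Basic Notations

We observe $n$ independent copies of $O=(Z,X,A,Y)$. Here $Z$ indicates membership in the RCT, $X\in[0,1]^d$ is a covariate vector, $A$ indicates the experimental treatment, and $Y\in[0,1]$ is the outcome. External subjects have $A=0$. The constants $\tau=P(Z=1)$ and $\pi=P(A=1\mid Z=1,X)$ are known and lie in $(0,1)$. We test $H_0:\delta\le0$, where $\delta$ is the mean treatment difference in the RCT population. The level is $\alpha\in(0,1/2)$, and $z=\Phi^{-1}(1-\alpha)$. Tests and estimators may be randomized.

A *configuration* is a triple $C=(Q,F,H)$. It consists of the covariate law $Q$ in the RCT, the conditional law $F(dy\mid x)$ of the control outcome in the RCT, and the law $H$ of $(X,Y)$ in the external source. Let $m(x)$ be the mean of $F(\cdot\mid x)$, and let $v(C)$ be its variance averaged over $Q$. We assume only that $v(C)>0$. A *similarity assumption* is any set $\mathcal E$ of configurations.

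For real $t$, put
$$
F_t(dy\mid x)=\exp\{ty-K_t(x)\}F(dy\mid x),\qquad C_t=(Q,F_t,H),
$$
where $K_t(x)$ normalizes the distribution. We say that $C_t$ results from $C$ by a *drift* $t$. For a binary outcome, this adds $t$ to the log odds of every internal control.

Let $P_{C,\theta}$ be the law of $O$ when the configuration is $C$ and the treated outcome has conditional law $F_\theta$. Thus $\theta$ is a constant treatment effect on the canonical scale. The *blinded data* are the triples $(Z,X,Y)$. Their law under $P_{C,0}$, which involves control outcomes only, is denoted by $P_C$. Expectations are written $E_{C,\theta}$ and $E_C$.

Let $W_n$ be the Wald statistic of the trial-only, cross-fitted augmented estimator [20], with universally consistent regression estimates [17] truncated to $[0,1]$. The test $W_n>z$ is asymptotically valid at every distribution. Under $P_{C,0}$,
$$
W_n=\frac1{\kappa\sqrt n}\sum_{i=1}^nZ_i(A_i-\pi)\{Y_i-m(X_i)\}+o_p(1),\qquad \kappa^2=\tau\pi(1-\pi)v(C). \tag{1}
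$$
Its power at $\theta=h/\sqrt n$ tends to $\Phi(\kappa h-z)$, the semiparametric power envelope for the RCT alone.

A sequence of tests $\phi_n$ is *model-robust* if $\limsup_nE_P\phi_n\le\alpha$ for every fixed $P$ with $\delta\le0$, whatever its configuration and its treated outcome law. It *gains at* $(C,h)$, where $h>0$, if
$$
\liminf_nE_{C,h/\sqrt n}\,\phi_n>\Phi(\kappa h-z).
$$

### 2.2 The Audit Method

The following device makes a test model-robust. Let $f_1,f_2,\dots$ be bounded statistics, with $f_j$ a function of $l_j$ observations, and consider the conditions
$$
E_Pf_j\le0\quad\text{for all }j. \tag{2}
$$
Rescale so that $|f_j|\le1$. For every $j\le n$ with $l_j\le\sqrt n$, average $f_j$ over $\lfloor\sqrt n\rfloor$ disjoint blocks of the data. The data *pass the audit* if all these averages are at most $n^{-1/8}$.

**Proposition 1.**

*(a) The probability of passing tends to one uniformly over all $P$ satisfying (2), and tends to zero at every other $P$.*

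*(b) Suppose $\limsup_n\sup_{P\in\mathcal N}E_P\phi_n\le\alpha$ for some class $\mathcal N$ of null distributions. Then there is a model-robust test that equals $\phi_n$ with probability tending to one, uniformly on $\mathcal N$ and under alternatives contiguous to its members.*

Thus a test that is uniformly valid under an assumption can be made model-robust with no loss of local power under that assumption. It remains to determine when there is anything to gain.

### 2.3 Asymptotic Theory

For $s>0$, say that *drift $s$ is detectable* on a set $\mathcal A$ of configurations if there are tests $\psi_n$, based on the blinded data, such that
$$
\liminf_n\Big\{\inf_{C\in\mathcal A}E_{C_{s/\sqrt n}}\psi_n-\sup_{C\in\mathcal A}E_C\psi_n\Big\}>0 .
$$

**Proposition 2.** *Let $\mathcal E$ be any similarity assumption and let $h>0$. Some model-robust test gains at $(C,h)$ for every $C\in\mathcal E$ if and only if $\mathcal E$ is a countable union of sets on which drift $\pi h$ is detectable. The test can be chosen to have asymptotic power at least $\Phi(\kappa h-z)$ at $(C,h)$ for every configuration $C$, whether or not $C\in\mathcal E$.*

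Say that $\mathcal E$ *leaves the covariate distribution free* if it is preserved when $Q$ is replaced by the law proportional to $e^{w}Q$, for any bounded measurable $w$. This holds for assumptions that concern only $F$ and $H$. Our main result is the following.

**Theorem 3.** *If $\mathcal E$ leaves the covariate distribution free, the following statements are equivalent.*

*(a) There is a model-robust test that, for every $C\in\mathcal E$, gains at $(C,h)$ for some $h>0$.*

*(b) $\mathcal E$ is a countable union of sets $\mathcal A$, each having constants $R>1$ and $h_0$ with the following property. For every $h\ge h_0$, some model-robust test satisfies*
$$
\liminf_nE_{C,h/\sqrt n}\,\phi_n\ge\Phi(\sqrt R\,\kappa h-z)\quad\text{for all }C\in\mathcal A .
$$

*(c) There are countably many estimator sequences $\hat t_{1,n},\hat t_{2,n},\dots$, based on the blinded data, such that for every $C\in\mathcal E$ and every real $t$, some $k$ satisfies*
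$$
\hat t_{k,n}-t=O_p(n^{-1/2})\quad\text{under }P_{C_t}.
$$

Statement (a) asks for an arbitrarily small improvement at a single alternative. In (b), borrowing is worth at least as much as multiplying the sample size by $R$, whenever the target power is high enough. Statement (c) concerns only a rate of convergence. It involves neither the treatment nor robustness, and it requires no uniformity. A list of estimators is needed because an exploitable assumption may determine the drift only up to several possibilities.

### 2.4 Connections with GC Methods

Take a binary outcome and the control model of Zhang et al. [22],
$$
\operatorname{logit}E(Y\mid A=0,Z,X)=(1,X')\beta+(1-Z)(1,X')\gamma ,
$$
with nonsingular covariate moment matrices in both sources. Let $\mathcal E$ state that this model holds with $\gamma\in\Gamma$. A drift $t$ lowers the intercept interaction $\gamma_1$ by $t$ and leaves the remaining interactions $\gamma_{-1}$ unchanged.

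If $\Gamma=\{\gamma_1=0\}$, then $-\hat\gamma_1$ satisfies (c), where $\hat\gamma$ is the maximum likelihood estimator. More generally, if $\Gamma=\{\gamma_1=f(\gamma_{-1})\}$ with $f$ Lipschitz, then $f(\hat\gamma_{-1})-\hat\gamma_1$ satisfies (c). No coefficient has to be null.

On the other hand, (c) fails whenever one configuration can be reached from $\mathcal E$ by uncountably many drifts, because an estimator has at most one limit. This happens for $\Gamma=\{|\gamma|\le\varepsilon\}$, however small $\varepsilon>0$ is. Hence "exactly zero" cannot be relaxed to "within a fixed tolerance of zero".

Statement (c) also fails for $\Gamma=\{\gamma_{-1}=0\}$, so null slope interactions are not enough. This agrees with the behavior of GC-VS. When $\gamma_1\ne0$, its oracle model has a separate intercept for each source, and the internal control residuals sum to zero. The estimator is then an augmented estimator with the same influence function as trial-only g-computation. The variance inequalities for the mean and the treatment effect in Proposition 2 of [22] are equalities in that case.

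### 2.5 Additional Comparative Remarks

The necessity part of Proposition 2 is a form of the Neyman–Pearson argument of Kopp-Schneider et al. [11]. A test that gains must reject too often under a nearby drifted null, so it is itself a drift detector. The audit is in the spirit of Hodges' estimator (see [12]) and of work on discernible hypotheses [5].

The main step in Theorem 3 is the implication from (a) to (c). Vovk [19] uses two-point comparisons at all scales to locate a point of superefficiency in a known one-parameter model. Our comparisons must be made from data, with unknown infinite-dimensional nuisance parameters. Exponential tilts can be simulated by rejection sampling, which allows a tournament of tests of the kind used in [2, 6].

Ritov and Bickel [15] showed that information bounds can be unattainable in large models. Category arguments appear in a related setting in [14], and the second-moment method of Appendix B is standard [9].

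## 3 Application to Selective Borrowing

Let $Y$ be binary and let $X$ be uniform on $[0,1]$ in both sources. Write $m(x)\in(0,1)$ and $m_{\rm ec}(x)$ for the internal and external control response probabilities. Fix $\nu>1$ and $c>0$ such that $\ell_j=cj^{-\nu}$ satisfies $\sum_j\ell_j<1$. Let $\mathcal E_\nu$ state that
$$
m=m_{\rm ec}\ \text{ almost everywhere outside }\bigcup_{j\ge1}I_j,\quad\text{for some closed intervals with }|I_j|\le\ell_j .
$$
The intervals represent non-exchangeable subgroups of unknown location. For small $c$, more than 99% of the population is exchangeable and the drift is identified.

The negative results already hold in a small subclass. For $\beta\in(-1,1)$ and a bias function $b$, define $C(\beta,b)$ by
$$
\operatorname{logit}m(x)=\beta,\qquad \operatorname{logit}m_{\rm ec}(x)=\beta+b(x).
$$
Call $b$, and also $C(\beta,b)$, *simple* if $b$ is infinitely differentiable and vanishes outside finitely many intervals $I_1,\dots,I_k$ with $|I_j|\le\ell_j$. Let $\mathcal B$ be the closure of the simple functions in $C^\infty[0,1]$, and let $\mathcal S=(-1,1)\times\mathcal B$. Every configuration in $\mathcal S$ belongs to $\mathcal E_\nu$. A property is *generic* if it holds outside a set of first category in $\mathcal S$; it then holds on a dense set.

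**Theorem 4.**

*(a) If $\nu>2$, then for every $h>0$ some model-robust test gains at $(C,h)$ for all $C\in\mathcal E_\nu$.*

*(b) Let $\nu\le2$, and suppose $\limsup_nE_{C,0}\phi_n\le\alpha$ for every $C\in\mathcal S$. For generic $C$, the test gains at no $(C,h)$. Moreover, for each $\varepsilon>0$ there is a dense set of simple $C$ at which*
$$
\limsup_nE_{C,h/\sqrt n}\,\phi_n\le\Phi(\kappa h-z)+\varepsilon\quad\text{for all }h>0 .
$$

*(c) Let $\nu\le2$, and let $\phi_n$ be any test. Suppose that for every simple $C$ there is $R(C)>1$ such that*
$$
\liminf_nE_{C,h/\sqrt n}\,\phi_n\ge\Phi\big(\sqrt{R(C)}\,\kappa h-z\big)\quad\text{for all }h>0 .
$$
*Then $\limsup_nE_{C,0}\phi_n=1$ for generic $C\in\mathcal S$.*

*Parts (b) and (c) remain true if simple functions are taken to be step functions and the closure is taken in the supremum norm.*

A Wald test that is asymptotically equivalent to the efficient test based on the true exchangeable region satisfies the hypothesis of (c). In the step-function version, this oracle property is required only when there are finitely many biased subgroups and their biases are bounded away from zero. Even then, no choice of learner, penalty or tuning makes the test model-robust. Published guarantees for selective borrowing [7] impose further conditions to ensure consistent selection. Theorem 4 shows that some such conditions are indispensable.

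The threshold is the point at which $\sum_j\sqrt{\ell_j}$ diverges. Many small biased subgroups can then imitate a constant drift. A related square-root threshold occurs in estimating the sum of a sparse normal mean vector [4].

## 4 Discussion

Whether a similarity assumption supports model-robust borrowing is decided by how well the drift can be learned under that assumption. GC-VS meets this requirement through the intercept interaction. Exchangeability on an unspecified region does not meet it, although a large enough region identifies the drift.

The results concern one-sided tests, bounded outcomes, fixed sampling fractions, and local effects that are constant on the canonical scale. Our constructions establish what is possible and have not been tuned for practical sample sizes. Proposition 1 also shows that validity at each fixed distribution is easy to obtain. By the proof of Proposition 2, every gain is accompanied by an inflated type I error rate at some drift of order $n^{-1/2}$. Simulation studies of borrowing methods should therefore include constant drifts of that size.

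## Appendix A: Proofs

Write $\varphi$ for the standard normal density. Because $Y\in[0,1]$, we have $\kappa\le1$ and $|K_t|\le|t|$. Uniformly in $C$, $x$ and $y$,
$$
dF_\theta/dF=1+\theta\{y-m(x)\}+O(\theta^2)\qquad(\theta\to0). \tag{A.1}
$$
We use standard facts about contiguity from [18].

**Lemma A.1.** *Fix $h\ge0$ and put $\theta=h/\sqrt n$.*

*(a) The law of the blinded sample under $P_{C,\theta}$ is within $o(1)$ of $P^n_{C_{\pi\theta}}$ in total variation.*

*(b) Fix $p\in(0,1)$. Uniformly over tests and over configurations with $v(C)$ bounded away from zero,*
$$
E_{C_{\pi\theta},0}\,\phi_n\le p\quad\text{implies}\quad E_{C,\theta}\,\phi_n\le\Phi\{\Phi^{-1}(p)+\kappa h\}+o(1).
$$

*(c) Under $P_{C,\theta}$, the statistic $W_n$ is asymptotically $N(\kappa h,1)$. It is asymptotically independent of any statistics $V_n$ of the blinded data that take values in a fixed finite set.*

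*Proof.* (a) By (A.1), the densities of $(1-\pi)F+\pi F_\theta$ and $F_{\pi\theta}$ relative to $F$ differ by $O(1/n)$. The squared Hellinger distance is therefore $O(n^{-2})$ per observation.

(b) The likelihood ratio of $P_{C,\theta}$ to $P_{C_{\pi\theta},0}$ for one observation has mean one and equals
$$
1+\theta Z(A-\pi)\{Y-m(X)\}+O(\theta^2).
$$
Along any sequence of configurations on which $\kappa$ converges, the log likelihood ratio of the sample is thus asymptotically $N(-\kappa^2h^2/2,\kappa^2h^2)$ under the null. Apply the Neyman–Pearson lemma.

(c) Let $U_n=n^{-1/2}\sum_iZ_i\{Y_i-m(X_i)\}$. Under $P_{C,0}$ and given the blinded data, the leading term of (1) is a sum of independent centered terms of size $O(n^{-1/2})$. Its conditional variance tends to one in probability. Hence $W_n$ is asymptotically standard normal and independent of $(U_n,V_n)$.

The log likelihood ratio of $P^n_{C,\theta}$ to $P^n_{C,0}$ is $\pi hU_n+\kappa hW_n$, minus a constant, plus $o_p(1)$. The limiting likelihood ratio therefore factorizes. Le Cam's third lemma, applied along subsequences, gives the claim. ∎

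### Proof of Proposition 1

*Part (a).* If (2) holds, Hoeffding's inequality bounds the probability of failing by $n\exp(-\lfloor\sqrt n\rfloor n^{-1/4}/2)$, which tends to zero. If $E_Pf_j>0$ for some $j$, the $j$th average has a positive limit in probability.

*Part (b).* Put $a_l=\sup_{P\in\mathcal N}E_P\phi_l$ and audit the conditions $E_P\phi_l\le a_l$ for all $l$. Use $\phi_n$ if the data pass, and $I(W_n>z)$ otherwise. A null distribution satisfying the conditions has rejection probability at most $a_n+o(1)$. At any other null distribution, the trial-only test is used with probability tending to one. The remaining assertions follow from part (a) and contiguity. ∎

### Proof of Proposition 2

*Necessity.* For an integer $k$ and a rational $\eta>0$, let $\mathcal A(k,\eta,h)$ be the set of configurations with $v(C)\ge1/k$ such that, for all $n\ge k$,
$$
E_{C,0}\phi_n\le\Phi(\eta-z),\qquad E_{C,h/\sqrt n}\,\phi_n\ge\Phi(\kappa h-z+3\eta). \tag{A.2}
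$$
These countably many sets cover $\mathcal E$. Let $\psi_n$ apply $\phi_n$ to the blinded data after assigning independent Bernoulli$(\pi)$ treatment labels to the RCT subjects. By Lemma A.1(b), for all large $n$ and simultaneously for all $C\in\mathcal A(k,\eta,h)$,
$$
E_C\psi_n\le\Phi(\eta-z),\qquad E_{C_{\pi h/\sqrt n}}\psi_n\ge\Phi(2\eta-z). \tag{A.3}
$$
So drift $\pi h$ is detectable on each set.

*Sufficiency* is contained in the next lemma, which also allows $h$ to vary.

**Lemma A.2.** *Suppose $\mathcal E=\bigcup_k\mathcal A_k$, with drift $\pi h_k$ detectable on $\mathcal A_k$. Then some model-robust test gains, for every $C\in\mathcal E$, at $(C,h_k)$ for some $k$. If all $h_k$ equal $h$, its asymptotic power at $(C,h)$ is at least $\Phi(\kappa h-z)$ for every configuration $C$.*

*Proof. Step 1: subdivision.* Consider one set $\mathcal A$ and put $s=\pi h$. There are randomized tests $\psi_l\in\{0,1\}$, numbers $a_l$ and $\eta>0$ such that, for all large $l$ and all $C\in\mathcal A$,
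$$
E_C\psi_l\le a_l,\qquad E_{C_{s/\sqrt l}}\psi_l\ge a_l+\eta .
$$
Put $\varepsilon=\eta/(4s)$. A fixed countable family of continuous functions is dense in every $L^2(Q)$. After a countable subdivision of $\mathcal A$, we may therefore assume that one continuous function $\tilde m$ satisfies
$$
\int(m-\tilde m)^2\,dQ\le\varepsilon^2\quad\text{throughout }\mathcal A. \tag{A.4}
$$
Let $u_l=1+sZ\{Y-\tilde m(X)\}/\sqrt l$, and let $\tilde P_C$ be the law proportional to $u_lP_C$. For any $C$ satisfying the inequality in (A.4), expansion (A.1) shows that the chi-square divergence between $\tilde P_C$ and $P_{C_{s/\sqrt l}}$ is at most $\{s^2\varepsilon^2+o(1)\}/l$, uniformly in $C$. By Pinsker's inequality, their $l$-fold products are within $\eta/4$ in total variation for all $l\ge l_0$, if $l_0$ is large enough.

*Step 2: the audit.* Audit the following conditions, with $g$ ranging over countable dense families of continuous functions and with $l\ge l_0$:
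$$
\begin{gathered}
E[Z(A-\pi)g(X,Y)]=0,\qquad E\big[Z\{2g(X)(Y-\tilde m(X))-g(X)^2-\varepsilon^2\}\big]\le0,\\
E\psi_l\le a_l,\qquad E\Big[(a_l+3\eta/4-\psi_l)\prod_{i\le l}u_l(O_i)\Big]\le0 .
\end{gathered}\tag{A.5}
$$
The first condition says that $P=P_{C,0}$ for some $C$. The second is then equivalent to the inequality in (A.4). By Step 1, every member of $\mathcal A$ satisfies (A.5). Also by Step 1, every $C$ satisfying (A.5) has
$$
E_C\psi_l\le a_l,\qquad E_{C_{s/\sqrt l}}\psi_l\ge a_l+\eta/2\qquad(l\ge l_0).
$$

*Step 3: the test.* Put $\lambda=\eta\varphi(h+z)/8$. If the data fail the audit, reject when $W_n>z$. If they pass, reject when
$$
W_n>z-\lambda(\psi_n-a_n-\eta/4).
$$
Suppose $C$ satisfies (A.5). By Lemma A.1(a) and (c) and Taylor's theorem, the rejection probability under $P_{C,0}$ is at most
$$
\alpha-\lambda\eta\varphi(z)/4+\lambda^2+o(1)\le\alpha+o(1).
$$
The rejection probability under $P_{C,h/\sqrt n}$ is at least
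$$
\Phi(\kappa h-z)+\lambda\eta\varphi(\kappa h-z)/4-\lambda^2-o(1)\ge\Phi(\kappa h-z)+\lambda^2-o(1).
$$
At a distribution violating (A.5), and under alternatives contiguous to it, the test agrees with the trial-only test with probability tending to one. Thus the test is model-robust.

*Step 4: combination.* Enumerate the tests obtained from all the subdivided sets as $\phi_{k,n}$, with constants $\lambda_k$ and $h_k$, repeating entries if the list is finite. Choose positive weights that sum to one and decrease so fast that
$$
\sum_{j>k}\omega_j\le\omega_k\lambda_k^2/2\quad\text{for every }k .
$$
The test $\sum_k\omega_k\phi_{k,n}$ is model-robust by Fatou's lemma.

For $C\in\mathcal E$, let $k$ be the first index whose conditions (A.5) hold at $C$. At $(C,h_k)$, the earlier tests attain the envelope and the $k$th exceeds it by at least $\lambda_k^2$. The later tests together lose at most $\omega_k\lambda_k^2/2$. The combination therefore gains. If all $h_k$ equal $h$, no component falls below the envelope at any $(C,h)$, which proves the last assertion. ∎

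### Proof of Theorem 3

For real $t$ and bounded measurable $w$, let $C^{t,w}$ be the configuration with external law $H$ and internal control law proportional to
$$
e^{ty+w(x)}Q(dx)F(dy\mid x).
$$
With $K_t$ computed from $F$, we have
$$
(C^{t,w})^{t',w'}=C^{t+t',w+w'},\qquad C_t=C^{t,-K_t},\qquad C^{t,w}=(C^{0,w+K_t})_t . \tag{A.6}
$$
If $C\in\mathcal E$, then $C^{0,w}\in\mathcal E$. We use two further facts.

*Simulation.* Suppose $|t|+\|w\|_\infty\le L$. Put $\rho=\min(\tau e^{-2L},1-\tau)/2$ and $N=\lfloor\rho n\rfloor$. Given a sample of size $n$ from $P_C$, retain each RCT observation with probability $e^{tY+w(X)-L}$. Draw $N$ new Bernoulli$(\tau)$ source indicators, and fill them in order from the retained RCT observations and the external observations. Both pools have at least $N$ members except with probability at most $2e^{-2\rho^2n}$. Up to that error in total variation, this produces $N$ independent observations from $P_{C^{t,w}}$ without knowledge of $C$.

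*Baire's theorem.* Let $\mathcal W$ be the space of continuous functions on $[0,1]^d$ with the supremum norm. If countably many closed sets cover $\mathcal W$, one of them contains a closed ball with rational radius and with center in a fixed countable dense set. The same holds for $\mathbb R\times\mathcal W$.

Below, the closed sets are defined by weak inequalities on probabilities and on $v$. Such inequalities are preserved under bounded $Q$-almost sure convergence of $w$. They therefore extend from the continuous functions in a ball to all measurable functions in that ball.

#### (a) implies (c)

*Step 1: weak tests at every scale.* Local power is Lipschitz in $h$, uniformly in $n$, so a gain at some $h$ implies a gain at a rational $h$. The sets $\mathcal A(k,\eta,h)$ of (A.2), with $h$ rational, thus cover $\mathcal E$.

Fix $C\in\mathcal E$. By Baire's theorem, there is a label $(k,\eta,h,w_0,r)$ from a fixed countable set such that
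$$
C^{0,w}\in\mathcal A(k,\eta,h)\quad\text{whenever }\|w-w_0\|_\infty\le r .
$$
Put $s=\pi h$, $a=\Phi(\eta-z)$ and $g=\Phi(2\eta-z)-a$. With $\psi_l$ as in (A.3), define
$$
p_l(u)=E_{C^{u,w_0}}\psi_l .
$$
Use (A.3), the last identity in (A.6), and $|K_u|\le|u|$. They give an $l_0\ge8s/g$, depending only on the label, such that
$$
p_l(0)\le a,\qquad p_l(s/\sqrt l)\ge a+g\qquad(l\ge l_0). \tag{A.7}
$$
The score for $u$ has variance at most $l/4$, so $|p_l'(u)|\le\sqrt l$.

*Step 2: a tournament.* Let $I$ be a nondegenerate closed interval with rational endpoints and length at most $s/\sqrt{l_0}$. Suppose the data come from $P_{C^{t,0}}$, with $t\in I$. We construct an estimator that depends only on $I$ and the label.

Take $L=\max_{u\in I}|u|+s/\sqrt{l_0}+\|w_0\|_\infty$ and the corresponding $N$. Set
$$
t_i=is/\sqrt N,\qquad J=\lfloor\sqrt{N/l_0}\rfloor,\qquad l_j=\lfloor N/j^2\rfloor\quad(1\le j\le J).
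$$
For each integer $i$ with $t_i$ within $s/\sqrt{l_0}$ of $I$, simulate $N$ observations from
$$
(C^{t,0})^{-t_i,w_0}=C^{t-t_i,w_0}.
$$
Let $\hat p(i,j)$ be the average of $\psi_{l_j}$ over $j^2$ disjoint blocks of that sample. It estimates $p_{l_j}(t-t_i)$.

For $t_i\in I$, let $M(i)$ be the smallest $M\in\{1,\dots,J+1\}$ such that
$$
\hat p(i,j)<a+g/2<\hat p(i-j,j)\quad\text{for all }M\le j\le J. \tag{A.8}
$$
Let $\hat\imath$ minimize $M(i)$, and put $\hat t=t_{\hat\imath}$.

Any two indices $i<i'$ with $t_i,t_{i'}\in I$ satisfy
$$
i'-i<\max\{M(i),M(i')\}. \tag{A.9}
$$
Indeed, $j=i'-i$ is at most $J$. If (A.9) failed, (A.8) would give
$$
\hat p(i,j)<a+g/2<\hat p(i'-j,j)=\hat p(i,j),
$$
which is impossible.

*Step 3: the rate.* For large $n$, choose $i_0$ with $t_{i_0}\in I$ and $|t-t_{i_0}|\le s/\sqrt N$. Since $1-1/l_0\le j^2l_j/N\le1$, (A.7) and the derivative bound give
$$
p_{l_j}(t-t_{i_0})\le a+\frac sj,\qquad p_{l_j}(t-t_{i_0-j})\ge a+g-\frac sj-\frac s{l_0}.
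$$
For $j\ge8s/g$, the first quantity is at most $a+g/4$ and the second is at least $a+3g/4$. Hoeffding's inequality then yields, for $M\ge8s/g$,
$$
P\{M(i_0)>M\}\le2\sum_{j\ge M}e^{-j^2g^2/8}+4Je^{-2\rho^2n}.
$$
Thus $M(i_0)=O_p(1)$. By (A.9) and the choice of $\hat\imath$, we have $|\hat\imath-i_0|<M(i_0)$. Hence $\hat t-t=O_p(n^{-1/2})$.

*Step 4: conclusion.* There are countably many labels and intervals, and so countably many estimators. For every $C\in\mathcal E$ and every $t$, one of them is root-$n$ consistent for $t$ under $P_{C^{t,0}}$. Finally, $C_t=(C')^{t,0}$ with $C'=C^{0,-K_t}\in\mathcal E$. This proves (c).

#### (c) implies (b)

Fix $C\in\mathcal E$. By (A.6), each $C^{t,w}$ results from a member of $\mathcal E$ by a drift $t$. Therefore $\mathbb R\times\mathcal W$ is covered by the closed sets
$$
\big\{(t,w):P_{C^{t,w}}(\sqrt n\,|\hat t_{k,n}-t|\le M)\ge3/4\text{ for all }n\ge M\big\},\qquad k,M\in\mathbb N .
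$$
By Baire's theorem, the inequalities defining one of them hold whenever $|t-t_0|\le r$ and $\|w-w_0\|_\infty\le r$. Group the members of $\mathcal E$ by the label $(k,M,t_0,w_0,r)$ and by a positive rational lower bound for $v$. Let $\mathcal A$ be one group.

Given data from $P_{C_\theta}$, with $C\in\mathcal A$ and $0\le\theta\le r$, simulate $N$ observations from
$$
(C_\theta)^{t_0,w_0}=C^{t_0+\theta,\,w_0-K_\theta}.
$$
Let $\psi_n$ indicate that $\sqrt N(\hat t_{k,N}-t_0)>M$, and put $s_0=3M/\sqrt\rho$. For all $n\ge n_0$, say, and all $C\in\mathcal A$,
$$
E_C\psi_n\le1/3,\qquad E_{C_\theta}\psi_n\ge2/3\quad\text{if }s_0/\sqrt n\le\theta\le r. \tag{A.10}
$$

Put
$$
\lambda=\frac{\pi}{6s_0},\qquad B=\Big\lfloor\frac{\pi^2h^2}{2s_0^2}\Big\rfloor,\qquad z'=\{2(1+\lambda^2)\log(1/\alpha)\}^{1/2},
$$
with $h$ large enough that $B\ge1$. Then $\sqrt B/3\ge\lambda h$. Divide the blinded data into $B$ blocks of size $l=\lfloor n/B\rfloor$, and let $V$ count the blocks on which $\psi_l=1$.

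Audit the first condition of (A.5), together with $E\psi_j\le1/3$ for all $j\ge n_0$. If the data fail, use the trial-only test. Otherwise, reject when
$$
W_n+\lambda(V-B/3)/\sqrt B>z' .
$$
Suppose the audited conditions hold. By Lemma A.1(c) and Hoeffding's lemma, every subsequential limit of this statistic is sub-Gaussian with variance proxy $1+\lambda^2$. Under the null its mean is nonpositive, so the test is model-robust.

Now let $C\in\mathcal A$. For large $n$ we have $s_0/\sqrt l\le\pi h/\sqrt n\le r$. By Lemma A.1 and (A.10), the limiting mean under $P_{C,h/\sqrt n}$ is at least
$$
\kappa h+\lambda\sqrt B/3\ge(\kappa+\lambda^2)h\ge(1+\lambda^2)\kappa h .
$$
For large $h$, the limiting type II error is therefore at most
$$
\exp\left[-\frac{\{(1+\lambda^2)\kappa h-z'\}^2}{2(1+\lambda^2)}\right].
$$
With $R=1+\lambda^2/2$, this is below $1-\Phi(\sqrt R\,\kappa h-z)$ once $\kappa h$ is large enough. Since $\kappa$ is bounded away from zero on $\mathcal A$, (b) follows.

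#### (b) implies (a)

Apply the necessity part of Proposition 2 to each set in (b), at one positive $h\ge h_0$. Then apply Lemma A.2. ∎

## Appendix B: Proof of Theorem 4

### Part (a)

We verify the condition of Proposition 2 with $s=\pi h$. For a measurable $S\subset[0,1]$, put
$$
D_n(S)=\frac1{\sqrt n}\sum_{i=1}^n\Big(\frac{Z_i}\tau-\frac{1-Z_i}{1-\tau}\Big)Y_iI(X_i\in S),\qquad G_n(S)=D_n(S)-ED_n(S).
$$
The local maximal inequality for bounded VC-type classes [3, Corollary 5.1] gives, for $0<\ell\le1$,
$$
E\sup_{|I|\le\ell}|G_n(S\cap I)|\le c_\tau\left\{\sqrt{\ell\log(e/\ell)}+\frac{\log(e/\ell)}{\sqrt n}\right\}. \tag{B.1}
$$
The supremum is over intervals, and $c_\tau$ depends only on $\tau$.

For each rational $\eta>0$ we choose a large integer $k=k(\eta)$ below. Let $S$ be a finite union of intervals with rational endpoints. Let $\mathcal A(\eta,S)$ consist of the $C\in\mathcal E_\nu$ for which $\int_Sm(1-m)\ge\eta$ and $I_1,\dots,I_k$ can be taken disjoint from $S$. Whatever the choice of $k(\eta)$, these sets cover $\mathcal E_\nu$, because $m(1-m)$ has a positive integral outside $\bigcup_jI_j$.

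Since $\nu>2$, we can choose $\zeta$ with $1/\{2(\nu-1)\}<\zeta<1/2$. Put $k_n=\lfloor n^\zeta\rfloor$. Let $\mathcal U$ be the family of unions of closed intervals of lengths at most $\ell_j$, one for each $k<j\le k_n$. Define
$$
T_n=\inf_{U\in\mathcal U}\sup_{U'\in\mathcal U}D_n\{S\setminus(U\cup U')\},\qquad
\Delta_n=\sup_{U,U'\in\mathcal U}|G_n\{S\cap(U\cup U')\}| .
$$
Sort the intervals of $U\cup U'$ by their left endpoints and trim the overlaps. This writes the union as disjoint intervals, none longer than before. By (B.1),
$$
E\Delta_n\le\varepsilon_k+O(k_n\log n/\sqrt n)=\varepsilon_k+o(1),\qquad \varepsilon_k=2c_\tau\sum_{j>k}\sqrt{\ell_j\log(e/\ell_j)} .
$$
Here $\varepsilon_k\to0$ as $k\to\infty$, again because $\nu>2$.

Let $C\in\mathcal A(\eta,S)$ and $U^*=\bigcup_{k<j\le k_n}I_j$. Our choice of $\zeta$ gives $\sqrt n\sum_{j>k_n}\ell_j\to0$. Hence, under $C_{u/\sqrt n}$ with $u\in\{0,s\}$, and uniformly in $U$ and $C$,
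$$
ED_n\{S\setminus(U\cup U^*)\}=u\int_{S\setminus(U\cup U^*)}m(1-m)+o(1).
$$
The integral is at least $\eta/2$ if $k$ is large. Taking $U=U^*$ for the upper bound and $U'=U^*$ for the lower bound, we obtain
$$
\begin{aligned}
T_n&\le G_n(S)+\Delta_n+o(1)&&\text{under }C,\\
T_n&\ge G_n(S)-\Delta_n+s\eta/2-o(1)&&\text{under }C_{s/\sqrt n}.
\end{aligned}
$$
In both cases the variance of $G_n(S)$ eventually lies between $\eta/2$ and $1/\{\tau(1-\tau)\}$.

Apply the Berry–Esseen theorem to $G_n(S)$ and Markov's inequality to $\Delta_n$. Under $C$, the test $I(T_n>0)$ has limiting rejection probability at most $1/2+\varepsilon_k'$. Under the drift, its limiting rejection probability is at least
$$
\Phi\big(s\eta\sqrt{\tau(1-\tau)}/2\big)-\varepsilon_k' .
$$
These bounds are uniform in $S$ and $C$, and $\varepsilon_k'\to0$ as $k\to\infty$. For large $k(\eta)$, drift $s$ is therefore detectable on every $\mathcal A(\eta,S)$. ∎

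### Parts (b) and (c)

We treat the smooth and step-function versions together.

*Step 1: $\mathcal S\subset\mathcal E_\nu$.* Let simple functions $b_i$, with intervals $I_{j,i}$, converge uniformly to $b$. Extend each finite list of intervals arbitrarily, subject to $|I_{j,i}|\le\ell_j$. Along a diagonal subsequence, the endpoints converge to those of closed intervals $I_j$.

If $b(x)\ne0$ and $x\notin\bigcup_{j\le k}I_j$, then $x\in\bigcup_{j>k}I_{j,i}$ for all large $i$. By Fatou's lemma, such points have measure at most $\sum_{j>k}\ell_j$. Letting $k\to\infty$ proves the inclusion.

*Step 2: imitation of a drift.* We prove the following claim. Suppose $p\in(0,1)$, and $E_{C,0}\phi_n\le p$ for all $n\ge k$ and all $C$ in an open set $\mathcal O\subset\mathcal S$. Then every simple $C\in\mathcal O$ satisfies
$$
\limsup_nE_{C,h/\sqrt n}\,\phi_n\le\Phi\{\Phi^{-1}(p)+\kappa h\}\quad\text{for all }h>0. \tag{B.2}
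$$

Write $C=C(\beta,b)$, $s=\pi h$ and $\theta=s/\sqrt n$. Fix $\varepsilon>0$ with $4s^2\varepsilon^2\le1$. Consider only indices $j$ beyond those used by $b$, and so large that $\sqrt{\ell_j}\le\varepsilon$.

For each such $j$, form a block of $n_j=\lceil\varepsilon/\sqrt{\ell_j}\rceil$ cells of length $\ell_j$, and lay the blocks end to end from zero. Block $j$ has length at least $\varepsilon\sqrt{\ell_j}$. Since $\nu\le2$, finitely many blocks cover $[0,1]$. Shrink the cells of the last block equally so that the blocks form a partition, and denote the block lengths by $L_j$.

Choose one cell uniformly at random from each block, independently. Let $q$ equal $n_j$ on the chosen cell of block $j$, and zero elsewhere. Then $Eq(x)=1$ almost everywhere.

Let $q'$ be an independent copy of $q$, and put
$$
w=s^2(1-\tau)m_{\rm ec}(1-m_{\rm ec})\le s^2 .
$$
Let $\xi_j$ be the integral of $w(1-q)(1-q')$ over block $j$. The $\xi_j$ are independent and centered, and
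$$
|\xi_j|\le s^2n_j^2\ell_j\le4s^2\varepsilon^2,\qquad E|\xi_j|\le4s^2L_j .
$$
Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
E\exp\Big\{\int w(1-q)(1-q')\Big\}\le\prod_j(1+16s^4\varepsilon^2L_j)\le e^{16s^4\varepsilon^2}. \tag{B.3}
$$
In the smooth version, replace each of the finitely many realizations of $q$ by a smooth function that is close in $L^2$ and has no larger support. This changes the left side of (B.3) by an arbitrarily small amount.

The configurations $C^q=C(\beta+\theta,b-\theta q)$ are simple, and all of them lie in $\mathcal O$ for large $n$. Each differs from $C_\theta$ only in its external log odds, by $\theta(1-q)$. The likelihood ratio $\Lambda_q$ of $P_{C^q,0}$ to $P_{C_\theta,0}$ has mean one and satisfies
$$
\Lambda_q=1+\theta(1-Z)\{1-q(X)\}\{Y-m_{\rm ec}(X)\}+O(\theta^2).
$$
Consequently,
$$
E_{C_\theta,0}(\Lambda_q\Lambda_{q'})=1+\frac1n\int w(1-q)(1-q')+O(n^{-3/2}).
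$$
The second moment of the likelihood ratio of the mixture $E_qP^n_{C^q,0}$ to $P^n_{C_\theta,0}$ therefore converges to the left side of (B.3). So the limiting total variation distance between these laws can be made arbitrarily small by the choice of $\varepsilon$.

Every component of the mixture has rejection probability at most $p$. It follows that $\limsup_nE_{C_\theta,0}\phi_n\le p$, and Lemma A.1(b) gives (B.2).

*Step 3: category.* The space $\mathcal S$ is open in a complete metric space, so Baire's theorem applies. The sets
$$
\mathcal F(k,p)=\{C\in\mathcal S:E_{C,0}\phi_n\le p\text{ for all }n\ge k\}
$$
are closed.

In part (b), these sets cover $\mathcal S$ for every $p>\alpha$. The union $\mathcal O_p$ of their interiors is therefore open and dense. Inequality (B.2) holds at all simple members of $\mathcal O_p$, and these are dense in $\mathcal S$. Taking $p$ close to $\alpha$ proves the second assertion of (b).

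For the first assertion, consider the closed sets
$$
\{C\in\mathcal S:E_{C,h/\sqrt n}\,\phi_n\ge\Phi(\kappa h-z+\eta)\text{ for all }n\ge k\},
$$
with $h$ and $\eta$ positive and rational. Each has empty interior, by (B.2) with $p=\Phi(\eta/2-z)$. Their union contains every configuration at which the test gains for some $h$. Those configurations thus form a set of first category.

In part (c), suppose some $\mathcal F(k,p)$ with $p\in(0,1)$ had nonempty interior. The interior would contain a simple $C$, and (B.2) would give
$$
\sqrt{R(C)}\,\kappa h-z\le\Phi^{-1}(p)+\kappa h\quad\text{for all }h>0 .
$$
This is false for large $h$. Hence the union of the sets $\mathcal F(k,p)$, over all $k$ and all rational $p\in(0,1)$, is of first category. Outside that union, $\limsup_nE_{C,0}\phi_n=1$. ∎
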